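# Tight Logarithmic Bounds for Caching with Delayed Hits, Given Forecasts and Extra Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fetch takes $Z$ timesteps, requests for an item in flight queue up behind it. Manohar and Williams showed that these *delayed hits* raise the deterministic competitive ratio of a size-$k$ cache to $\Omega(kZ)$. We determine how much of the factor $Z$ survives when the cache has forecasts and some extra space.

Requests come from an arbitrary random process. The algorithm is told, within a factor of 2, the expected total latency of missing each item's next request. It is also told, within $1/8$, the probability that one item is requested before another. It is compared with the best *online* policy that has $k$ slots and knows the whole process.

*(1) Upper bound.* With $k+Z+O(\log 2Z)$ slots, a randomized algorithm has ratio $O(\log 2Z)$, independently of $k$.

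*(2) Matching lower bound.* With $k+s$ slots, where $s$ is at least a constant multiple of $Z$, the optimal ratio is $\Theta(\log(2+\min\{Z,k/s\}))$.

*(3) The role of each forecast.* The latency forecast alone gives a deterministic ratio of $O(k)$ with $k+Z-1$ slots. Exact next-request times alone leave a ratio of $\Omega(Z)$, even with $2k$ slots.

## 1 Introduction

A cache hides the latency of a backing store by keeping a few items close to the client. In the classical model all misses cost the same, so an eviction rule only has to guess *when* each item will be needed. This changes when up to $Z$ requests can arrive during one fetch. A miss then delays every request for the same item that arrives before the fetch returns. The total latency of these requests is the *aggregate delay* of the miss [ASWB20].

For example, let $Z=100$. An isolated miss has aggregate delay $100$. A miss on the first of 100 consecutive requests for one item has aggregate delay $5050$. The cache must choose what to evict before it sees which of these will happen.

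Manohar and Williams [MW20] used these two patterns to prove that every deterministic algorithm has competitive ratio $\Omega(kZ)$. LRU attains this bound in a close variant of their model [GSS25], although it ignores aggregate delay. Experiments favor a different approach. Atre, Sherry, Wang and Berger [ASWB20] reduce latency substantially by estimating two things for each item: its aggregate delay and how soon it will be requested.

We ask what these two forecasts can guarantee. When $Z=1$, Lund, Phillips and Reingold [LPR99] showed that forecasts of request order suffice to come within a constant of the best online policy, on any request distribution. We prove the corresponding theorem for delayed hits. With $O(Z)$ extra slots, the optimal dependence on $Z$ is logarithmic.

### 1.1 Our results

A *workload* is any random request sequence of bounded length. We assume no independence, stationarity or Markov property. At each timestep the algorithm receives:

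- a **delay forecast** for each item, which is the conditional expectation of the aggregate delay of its next request, within a factor of 2;
- an **order forecast** for each pair of items, which is the conditional probability that the first is requested before the second, within $\pm1/8$.

Let $\mathsf{OPT}$ be the least expected latency of an online policy that has $k$ slots and knows the workload's distribution. An algorithm has *ratio* $\alpha$ if its expected latency is at most $\alpha\cdot\mathsf{OPT}$ on every workload. For a workload consisting of one fixed sequence, $\mathsf{OPT}$ is the usual offline optimum. Formal definitions are in Section 2.

**A logarithmic upper bound.** Our main result is a ratio that is logarithmic in $Z$ and independent of $k$.

**Theorem 1.** *Given delay and order forecasts, a randomized algorithm with cache size $k+Z+O(\log 2Z)$ has ratio $O(\log 2Z)$. Moreover, there is an absolute constant $c_0$ such that, for every $s\ge c_0Z$, cache size $k+s$ suffices for ratio*
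$$O\big(\log(2+\min\{Z,k/s\})\big).$$

The main difficulty is that the expected cost of an eviction keeps changing as information arrives. Most of that cost may lie on an unlikely event, about which the order forecasts say little. Our algorithm evicts small fractions of items chosen by the order forecasts, and repeatedly doubles these fractions. Each chosen item passes part of its progress to successors, so a bad choice does not force a restart. The proof is in Sections 3 and 4.

For $n$ items, each timestep requires at most $n$ linear programs and polynomially many other arithmetic operations. The constant hidden in the ratio is large, and we have not optimized it.

**A matching lower bound.** More detailed information about the next requests does not help.

**Theorem 2.** *For all $k,Z,s\ge1$, every randomized algorithm with cache size $k+s$ has ratio*
$$\Omega\big(\log(2+\min\{Z,k/s\})\big).$$
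*This holds even if its forecast at each timestep is the exact conditional joint distribution of the times and aggregate delays of all items' next requests.*

The two theorems match whenever $s\ge c_0Z$. In particular, for $s=\lceil c_0Z\rceil$ and $k\ge Z^2$ the optimal ratio is $\Theta(\log 2Z)$. Theorem 2 is proved in Section 5.

**The role of each forecast.** It is the delay forecast that removes the factor $Z$.

**Theorem 3.**

*(a) Given only delay forecasts, for every $s\ge0$ a deterministic algorithm with cache size $k+Z-1+s$ has ratio $O(1+k/(s+1))$.*

*(b) Given only the exact time of each item's next request, every randomized algorithm with cache size at most $2k$ has ratio $\Omega(Z)$.*

Part (b) also shows that, for large $k$, the extra space alone does not account for Theorem 1. The proof is in Section 6.

**Weighted paging.** The proof of Theorem 1 has a consequence for caching without delays.

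**Corollary 4.** *Consider weighted paging with $\ell$ distinct page weights, on an arbitrary workload. Given order forecasts and no extra space, a randomized algorithm has expected cost $O(\log 2\ell)$ times that of the best online policy, plus a constant depending only on the cache size and the weights.*

### 1.2 Prior work

The delayed hits model and the use of aggregate delay are due to [ASWB20]. The worst-case guarantees of [ZTL+22] and [GSS25], each in its own variant of the model, are at least linear in $Z$. Learned predictors have been used in eviction rules for delayed hits [JYJ25], but we know of no previous guarantee sublinear in $Z$ for arbitrary workloads. Our use of about $Z$ extra slots for recent items comes from [MW20, Theorem 3], where they compensate for the fact that a hit can increase total latency.

Comparison with the best online policy goes back to Markov paging [KPR92]. The dominating distribution algorithm of [LPR99] has ratio 4 from exact order forecasts, and Pabbaraju and Vakilian [PV25] improved the analysis to 2. We use these distributions. We also use the idea from [LPR99] of pairing the algorithm's evictions with the benchmark's.

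For weighted paging, the closest result is that of Bansal, Coester, Kumar, Purohit and Vee [BCK+22]. They obtain ratio $O(\log\ell)$ from *exact* next-request times, which is optimal for $\ell\le k$ [JPS20, ACE+20]. Corollary 4 extends this bound to random requests, and so contains both it and the theorem of [LPR99], up to constants. A constant ratio is known for weighted paging with independent requests [FNT24]. In these works each page has a fixed weight, whereas ours are random and correlated with the requests.

Our doubling rule is a discrete form of the primal-dual rules of Young [You94] and Bansal, Buchbinder and Naor [BBN12].

## 2 Preliminaries

We write $\log$ for the logarithm to base 2.

### 2.1 The delayed hits model

We use the model of [MW20]. A cache of size $K$ always holds $K$ of the items $[n]$, starting with $S_0=[K]$. Each timestep $t$ has two phases.

In the *request phase*, an item $i_t$ is requested, or nothing is. If $i_t\in S_{t-1}$, the request hits and has latency 0. Otherwise it is queued and a fetch is sent.

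In the *retrieval phase*, the fetch sent at time $t-Z+1$ returns, if there was one. It serves all queued requests for its item, and a request made at time $t'$ has latency $t-t'+1$. If the item is not in the cache, it may replace a cached item. The resulting cache is $S_t$.

There are no requests after time $T$, and outstanding fetches still complete. Note that an item can enter the cache only after it has been requested.

### 2.2 Workloads and forecasts

A *workload* is a finite probability space with a filtration $(\mathcal F_t)_{t=0}^T$ and an adapted request sequence $(i_t)$. The filtration may include side information. A *policy* chooses each $S_t$ in an $\mathcal F_t$-measurable way, and $\mathsf{OPT}$ is the least expected latency of a policy with cache size $k$. Private randomness would not help such a policy.

Let $\mathrm{next}_t(i)$ be the first time after $t$ at which $i$ is requested, or $\infty$ if there is none. If $\tau=\mathrm{next}_t(i)$ is finite, define
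$$\mathrm{agg}_t(i)=\sum_{u=\tau}^{\tau+Z-1}(Z-u+\tau)\,\mathbf 1[i_u=i].$$
Otherwise set $\mathrm{agg}_t(i)=Z$ by convention. Thus $Z\le\mathrm{agg}_t(i)\le Z^2$.

A *delay forecast* is an $\mathcal F_t$-measurable number between $\frac12\mathbb E[\mathrm{agg}_t(i)\mid\mathcal F_t]$ and $\mathbb E[\mathrm{agg}_t(i)\mid\mathcal F_t]$. An *order forecast* is an $\mathcal F_t$-measurable number within $1/8$ of $\Pr[\mathrm{next}_t(i)<\mathrm{next}_t(i')\mid\mathcal F_t]$.

An *algorithm* receives its forecasts before each retrieval phase. It sees only the requests, the forecasts and its own coins, which are independent of the workload. Its ratio must hold for every valid choice of forecasts.

### 2.3 Dominating distributions

**Lemma 2.1 (after [LPR99]).** *Let $(\tau_a)_{a\in I}$ be a finite nonempty family of random times. Given estimates $\hat p(a,b)$ within $1/8$ of $\Pr[\tau_a<\tau_b]$, a linear program finds a distribution $\mu$ on $I$ such that*
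$$\sum_a\mu(a)\Pr[\tau_a\ge\tau_b]\ge\tfrac14\qquad\text{for every } b\in I.$$

*Proof.* If $a$ and $b$ are drawn independently from the same distribution, then $\Pr[\tau_a<\tau_b]\le1/2$ by symmetry. By the minimax theorem, some $\mu$ has $\sum_a\mu(a)\Pr[\tau_a<\tau_b]\le1/2$ for all $b$. So the $\mu$ minimizing $\max_b\sum_a\mu(a)\hat p(a,b)$ has value at most $5/8$. With the true probabilities, its value is at most $3/4$. ∎

## 3 From delayed hits to dropping gaps

This section reduces caching to a problem about intervals with random weights, and develops two tools for that problem.

### 3.1 The reduction

**Definition 3.1 (Gap dropping).** An instance has a finite filtered probability space and finitely many *gaps*. Gap $j$ has a random weight $w_j>0$ and is *live* during a random interval $r_j\le t<\tau_j$. The set $A_t$ of live gaps is $\mathcal F_t$-measurable. We require $|A_0|\le k$, and at each $t\ge1$ at most one gap begins and at most one ends.

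An algorithm with *capacity* $K$ irrevocably drops live gaps, so that at most $K$ live gaps are undropped after each timestep. It pays the total weight of the dropped gaps. Write $v_t(j)=\mathbb E[w_j\mid\mathcal F_t]$. For live gaps, the algorithm receives $\mathcal F_t$-measurable estimates $\hat v_t(j)\in[v_t(j)/2,\,v_t(j)]$, and estimates of $\Pr[\tau_a<\tau_b\mid\mathcal F_t]$ within $1/8$.

Let $J^*$ be the least expected cost of an adapted policy with capacity $k$. We fix a policy attaining it and call it the *benchmark*.

Label gaps by their starting times, with separate labels for those in $A_0$. If $\xi_t\ge0$ is determined by $\mathcal F_t$ and the algorithm's coins, and vanishes unless $j\in A_t$, then conditioning gives
$$\mathbb E\sum_t\xi_t\,v_t(j)=\mathbb E\Big[w_j\sum_t\xi_t\Big].\tag{1}$$

**Lemma 3.2.** *Suppose an algorithm for gap dropping with weights in $[1,Z]$ has capacity $K\ge k$ and expected cost at most $\rho J^*$. Then there is a delayed hits algorithm with cache size $K+Z-1$ and ratio $\rho+1$, using the corresponding forecasts.*

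*Proof.* Give each item of $[k]$ a fictitious request at time $1-Z$. For a request to $i$ at time $u$, let $\tau$ be the time of the next request to $i$, or $\infty$. Create a gap that is live for $u+Z-1\le t<\tau$, provided this interval meets $[0,T]$. Its weight is $\mathrm{agg}_t(i)/Z$, which is the same at all times $t$ when it is live. This is an instance of gap dropping, and the forecasts supply the required estimates.

Call a real request *cold* if its item was not requested in the preceding $Z-1$ timesteps. A cold request either ends a gap or is the first request to an item outside $[k]$. No fetch for its item is in flight. So if it misses at time $\tau$, the requests to that item in $[\tau,\tau+Z-1]$ cost exactly its aggregate delay. These sets of requests are disjoint for different cold requests.

Let $N$ be the number of requested items outside $[k]$. Let $F\ge NZ$ be the total aggregate delay of their first requests. Every policy with cache size $k$ pays $F$, so $\mathbb EF\le\mathsf{OPT}$.

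**Lower bounding $\mathsf{OPT}$.** Given a policy with cache size $k$, drop a live gap as soon as its item is absent from $S_t$. This respects capacity $k$. The item cannot return before its next request, so that request is a cold miss, if it exists. If it does not exist, the item is absent from $S_T$. The latter case occurs for at most $N$ gaps, each of weight 1, because $S_T$ contains $k$ of the $k+N$ initial or requested items. Hence
$$Z\cdot(\text{dropped weight})\le(\text{latency}-F)+NZ\le\text{latency},$$
and $ZJ^*\le\mathsf{OPT}$.

**The caching algorithm.** Run the gap algorithm. Call an item *protected* at time $t$ if it was requested in $[t-Z+2,t]$ or has a live undropped gap. At most $K+Z-1$ items are protected. When a protected item returns and is not in the cache, cache it in place of an unprotected item. Make no other changes.

Consider a cold request to $i$ at time $\tau$. If it hits, $i$ stays cached while it remains continuously protected. If it misses, the same holds from time $\tau+Z-1$ on. The protection lasts until every request to $i$ before the next cold one has been made. These requests therefore cost nothing after a hit, and only the aggregate delay after a miss.

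If the following gap is never dropped, the protection lasts until the next cold request, which hits. The same holds for the initial gaps. So the latency is at most $F+Z\cdot(\text{dropped weight})$, whose expectation is at most $(1+\rho)\mathsf{OPT}$. ∎

### 3.2 Rounding

An *$H$-fractional algorithm* with capacity $K$ gives each gap a nondecreasing *mass*
$$x_j\in\{0,\,2^{-H},\,2^{-H+1},\dots,1\}.$$
After each timestep it must satisfy $\sum_{j\in A_t}x_j\ge|A_t|-K$. It pays $\sum_jw_jx_j$, evaluated at the final masses.

**Lemma 3.3.** *For weights in $[1,Z]$, an $H$-fractional algorithm with capacity $K$ gives a randomized algorithm with capacity $K+q$ and at most three times its expected cost, where $q=\lceil\ln(Z(H+2)2^H)\rceil$.*

*Proof.* Draw independent thresholds $\theta_j$, uniform in $(0,1)$, and drop $j$ once $2x_j\ge\theta_j$. In expectation this costs at most twice the fractional cost.

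A *change* is an increase of one mass, or the end of a gap of positive mass. Let $M$ be the total live mass and $D$ the number of live dropped gaps. If $D<M-q$ after a change, drop one more live gap of positive mass. One exists because $D<M$. A change increases $M-D$ by at most 1, so this maintains $D\ge M-q$, and hence capacity $K+q$.

Condition on the instance and on the whole fractional run. An extra drop after a given change requires $Y<M-q$, where $Y=\sum_{j\text{ live}}Y_j$ and $Y_j=\mathbf 1[2x_j\ge\theta_j]$. We have $\mathbb Ee^{x_j-Y_j}\le1$. This is clear if $x_j\ge1/2$, and otherwise
$$\mathbb Ee^{x_j-Y_j}=e^{x_j}\big(1-2x_j(1-1/e)\big)\le1.$$
By independence and Markov's inequality, $\Pr[Y<M-q]\le e^{-q}$.

At most $2^H\sum_jw_jx_j$ gaps receive positive mass, and each causes at most $H+2$ changes. An extra drop costs at most $Z$. By the choice of $q$, the extra drops have expected cost at most $\sum_jw_jx_j$. ∎

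### 3.3 Doubling

Our fractional algorithms use a *clock* $y$. Within a timestep, the clock runs until the capacity constraint is satisfied. Integrals with respect to $y$ are taken over the whole run.

A live gap is *fresh* if its mass is 0, *full* if its mass is 1, and *active* otherwise. Let $X$ be the total mass of the active gaps. During timestep $t$, let $B$ be the set of live gaps that the benchmark has dropped by the end of that timestep. Thus $|B|\ge|A_t|-k$.

> **Doubling rule.** Each active gap $j$ has a counter, initially 0, which grows at rate $1/\hat v_t(j)$ per unit of clock. When the counter reaches 1, it is reset and $x_j$ doubles.

**Lemma 3.4.** *Suppose all positive masses are powers of two in $[2^{-H},1]$, and let $g_j$ be the mass that $j$ gains by doubling. Then*
$$\mathbb E\sum_jw_jg_j\le2\,\mathbb E\!\int X\,dy\qquad\text{and}\qquad\mathbb E\!\int|B\cap\mathrm{Active}|\,dy\le HJ^*.$$

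*Proof.* We have $g_j\le\int_{j\text{ active}}x_j\,dy/\hat v_t(j)$. Multiply by $w_j$, apply (1), and use $v_t\le2\hat v_t$ to get the first bound.

For the second, $\hat v_t\le v_t$ and (1) give
$$\mathbb E\int_{j\in B\cap\mathrm{Active}}dy\ \le\ \mathbb E\Big[w_j\int_{j\in B\cap\mathrm{Active}}\frac{dy}{\hat v_t(j)}\Big].$$
The last integral is at most $H$, since $H$ doublings make $j$ full. It is zero unless the benchmark drops $j$. Sum over $j$. ∎

Doubling alone gives a bound that depends on $k$.

**Lemma 3.5.** *For integers $H\ge1$ and $s\ge0$, there is a deterministic $H$-fractional algorithm with capacity $k+s$ that uses only the estimates $\hat v_t$ and has expected cost at most*
$$4H\Big(1+2^{-H}\,\frac{k+s+1}{s+1}\Big)J^*.$$
*For $H=1$, its masses are all 0 or 1.*

*Proof.* Internally, start every gap at $x_j=2^{-H}$ and apply the doubling rule. Output $\tilde x_j=0$ before the first doubling, and $\tilde x_j=x_j$ afterwards. Thus $\tilde x_j\le2g_j$. Run the clock while $\sum_{j\in A_t}\tilde x_j<|A_t|-k-s$.

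Let $\tilde X$ be the output mass of the active gaps, and let $N=|B\cap\mathrm{Active}|$. While the clock runs,
$$N\ge|A_t|-k-|\mathrm{Full}|>\tilde X+s,$$
so $N\ge s+1$. At most $k+s+1$ live gaps have $\tilde x_j=0$, since the constraint held after the previous timestep. Therefore
$$X\le\tilde X+2^{-H}(k+s+1)\le\Big(1+2^{-H}\,\frac{k+s+1}{s+1}\Big)N.$$
Now apply both parts of Lemma 3.4. ∎

## 4 Upper bound on the ratio

We prove Theorem 1 and Corollary 4 together, from the following lemma.

**Lemma 4.1.** *Let $R\ge1$ be an integer. Suppose each gap belongs to one of $\ell$ groups, known when the gap begins, and all weights in group $g$ lie in a known interval $[\omega_g,R\omega_g]$. Let $H=\lceil\log(2\ell R^2)\rceil$. Then a randomized $H$-fractional algorithm with capacity $k$ has expected cost $O(H)\,J^*$.*

For delayed hits we need only one group, with $\omega_1=1$ and $R=Z$.

### 4.1 The algorithm

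We may assume $\hat v_t(j)\ge\omega_g$ in group $g$, by raising the estimate if necessary. The current *class* of a live gap $j$ in this group is
$$c=\lfloor\log(\hat v_t(j)/\omega_g)\rfloor\in\{0,\dots,\lfloor\log R\rfloor\}.$$
It satisfies
$$\omega_g2^c\le v_t(j)<4\,\omega_g2^c.\tag{2}$$
All gaps start fresh. They first receive mass through the following procedure.

> **Nominate$(g,c,h)$.** If $h>H$, or group $g$ has no fresh gap of class $c$, do nothing. Otherwise apply Lemma 2.1, conditionally on $\mathcal F_t$, to the fresh gaps of this group and class. Draw a gap $a$ from the resulting distribution and set $x_a=\min\{1,2^{-h}\}$. We call $c$ the *birth class* of $a$ and $h$ its *level*.

Let $\beta=70$, and define the *spending* to be $C=\int(1+X)\,dy$. The clock runs while $\sum_{j\in A_t}x_j<|A_t|-k$. The algorithm applies the doubling rule and two further rules.

> **Root rule.** Whenever $C$ reaches a positive multiple of $\omega_g/R$, call Nominate$(g,c,H)$ for every class $c$. These calls form a *root round* of group $g$.
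>
> **Heir rule.** Let $a$ be a nominated gap with group $g$, birth class $c$ and level $h$.
>
> - If $a$ is still active when the clock has advanced by $\omega_g2^c$ since its nomination, it *matures*. Call Nominate$(g,\,c',\,h+2|c'-c|+3-\beta)$ for every class $c'$.
> - If $a$ ends without having matured, call Nominate$(g,\,c',\,h+2|c'-c|+3)$ for every class $c'$. This happens at the start of timestep $\tau_a$.

The gaps nominated by the heir rule are the *heirs* of $a$. Each gap triggers this rule at most once. A mature gap continues to double. Simultaneous events are processed one at a time in a fixed order.

A gap that matures is active, so its level is at least 1. By induction, all levels exceed $-\beta$.

Each timestep terminates, because root rounds keep nominating fresh gaps and active gaps eventually become full. A gap is nominated at most once and doubles at most $H$ times. Root rounds of a group with no fresh gap can be skipped. This gives the running time stated in the introduction.

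### 4.2 Bounding the cost by the spending

From now on, $C$ denotes the final spending.

**Claim 4.2.** *The expected fractional cost is $O(\mathbb EC)$.*

*Proof.* By Lemma 3.4, doubling costs at most $2\,\mathbb EC$.

Give a nominated gap $a$, with group $g$, birth class $c$ and level $h$, the price $\pi_a=\omega_g2^{c-h}$. Let $\Pi$ be the sum of all prices. By (1) and (2), the masses assigned at nomination cost at most $4\,\mathbb E\Pi$.

Group $g$ has at most $CR/\omega_g$ root rounds, each of total price at most $2^{1-H}R\omega_g$. So all roots together have price at most $2^{1-H}\ell R^2C\le C$.

If $a$ does not mature, its heirs have total price at most
$$\frac{\pi_a}{8}\sum_{\Delta\in\mathbb Z}2^{\Delta-2|\Delta|}\le\frac{\pi_a}2.$$
If $a$ matures, the bound is $2^{\beta-1}\pi_a$. In this case $a$ was active, with mass at least $2^{-h}$, for $\omega_g2^c$ units of clock. It therefore contributed at least $\pi_a$ to $\int X\,dy$.

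Altogether $\Pi\le C+\Pi/2+2^{\beta-1}C$, so $\Pi=O(C)$. ∎

### 4.3 Threads

It remains to charge the spending to the benchmark. Lemma 3.4 accounts for the active gaps in $B$. A fresh gap in $B$ may never be nominated, so we track nominated gaps that can stand in for it. The following objects exist only in the analysis.

Every fresh gap $b\in B$ *owns* exactly $R$ *threads*. A thread is either *waiting* or *following* a nominated gap in the group of $b$. The benchmark's drops take effect at the start of each timestep.

1. When a fresh gap enters $B$, it receives $R$ waiting threads. When it ends or is nominated, all its threads close.
2. At each root call, choose one waiting thread whose owner is in the given group and class, if there is one. The choice is made before the draw. This thread follows the gap drawn.
3. When a followed gap triggers the heir rule, consider the call for the owner's current class. If its level is at most $H$, the thread moves to the gap drawn. Otherwise the thread starts waiting.
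4. If a followed gap $a$, other than the owner, belongs to $B$ or enters $B$, the thread closes. Its owner receives a new waiting thread as a *replacement*.

In rules 2 and 3 there is always a fresh gap to draw, namely the owner. Each gap is followed by at most one thread over the entire run: a root is given to at most one thread, and an heir only to the thread that followed its parent.

A *leg* is the period during which a thread follows one particular gap. A leg may have length zero. For a thread $\theta$ with owner $b$, let $v_\theta$ be the value of $v_t(b)$ when $\theta$ is created. Define
$$\Lambda_\theta=\sum_{\text{legs of }\theta}\big(\text{the value of }v_t(b)\text{ at the start of the leg}\big).$$

**Claim 4.3.** *In every run,*
$$C\le2\int|B\cap\mathrm{Active}|\,dy+\frac2R\sum_\theta(v_\theta+2\Lambda_\theta).$$

*Proof.* **Spending while no thread waits.** While the clock runs, $X+|\mathrm{Full}|<|A_t|-k\le|B|$. Hence
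$$X<|B\cap\mathrm{Active}|+|B\cap\mathrm{Fresh}|-|\mathrm{Full}\setminus B|.$$
The right side is a positive integer, so $1+X$ is at most twice the right side.

Followed gaps are distinct and lie outside $B$. So at most $|\mathrm{Full}\setminus B|$ owners have a thread following a full gap. All $R$ threads of every other owner follow active gaps. Therefore
$$1+X\le2|B\cap\mathrm{Active}|+\frac2R\cdot\#\{\text{threads following active gaps}\}.$$

Suppose a leg starts when its owner $b$ is in class $c$. The followed gap has birth class $c$. During the leg it is active for at most $\omega_g2^c$ units of clock, since it would then mature. By (2), this is at most $v_t(b)$ at the start of the leg. Integrating, this part of the spending is at most
$$2\int|B\cap\mathrm{Active}|\,dy+\frac2R\sum_\theta\Lambda_\theta.$$

**Spending while some thread waits.** Fix a group $g$, and cut the run into blocks just before each of its root rounds. Each block has spending at most $\omega_g/R$.

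Suppose the clock runs in a block while a thread of group $g$ is waiting. Either this wait began in the block, or the thread waited through the root round that opened the block. In the second case, rule 2 ended another thread's wait in that round. So the number of such blocks is at most twice the number of waits in group $g$.

A thread with $m$ legs has at most $m+1$ waits, and $\omega_g(m+1)\le v_\theta+\Lambda_\theta$. Summing over groups, this part of the spending is at most $\frac2R\sum_\theta(v_\theta+\Lambda_\theta)$. ∎

### 4.4 The expected charge to a thread

The next claim is the central estimate. A followed gap lasts at least as long as the owner with probability at least $1/4$, and then the thread either closes or gains $\beta$ levels. The owner's expected weight might be concentrated on the opposite event. In that case its conditional expectation must fluctuate, and an entropy term pays for the failure.

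**Claim 4.4.** *Conditioned on the history up to the creation of a thread $\theta$,*
$$\mathbb E\Lambda_\theta\le\big(H+2\beta+(\beta+2)\log R\big)\,v_\theta.$$

*Proof.* Let $b$ be the owner and $g$ its group. The *history* at a moment in timestep $t$ consists of $\mathcal F_t$ and the draws made so far. The coins are independent of the instance, so the conditional expectation of $w_b$ given the history is $v_t(b)$.

The *checkpoints* of $\theta$ are the starts of its waits and the moments just before the draws that start its legs. They are stopping times, and their number is bounded. At a checkpoint, let $v=v_t(b)$. Let $h$ be the level of the gap about to be drawn, or $H$ if a wait is starting. Define
$$\Phi=v\Big(h+2\beta+(\beta+2)\log\frac{R\omega_g}{v}\Big).$$
This is nonnegative, since $h>-\beta$ and $v\le R\omega_g$. At creation it is at most the claimed bound. It suffices to show that, in expectation, a wait does not increase $\Phi$ and a leg decreases it by at least $v$.

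Condition on the history at a checkpoint, and use primes for the values at the next one. If there is no next checkpoint, set $\Phi'=0$ and $v'=w_b$. Let $U=v'/v$. Optional stopping gives $\mathbb EU=1$, and so $\mathbb E[U\log U]\ge0$.

**A wait.** The next checkpoint, if any, has $h'=H=h$. Thus
$$\mathbb E\Phi'-\Phi\le-(\beta+2)\,v\,\mathbb E[U\log U]\le0.$$

**A leg.** Let $a$ be the gap drawn, and let $G$ be the event $\tau_a\ge\tau_b$. The owner is among the candidates for the draw, so $\Pr[G]\ge1/4$ by Lemma 2.1.

Suppose there is a next checkpoint. Then $a$ triggered the heir rule while $b$ was live. On $G$, it can only have done so by maturing. By (2), the classes of $b$ at the two checkpoints differ by at most $|\log U|+2$. Therefore
$$h'\le h+2|\log U|+7-\beta\mathbf 1_G.$$
This also holds if the thread starts waiting, since $h'=H$ is then smaller than the level of the call. It follows that
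$$\Phi'\le v'\Big(h+2|\log U|+7-\beta\mathbf 1_G+2\beta+(\beta+2)\log\frac{R\omega_g}{v'}\Big).$$
The right side is nonnegative, so this inequality remains true when there is no next checkpoint.

For all $u>0$ we have $u|\log u|\le u\log u+1.1$. Taking expectations gives
$$\frac{\mathbb E\Phi'-\Phi}{v}\le9.2-\beta\big(\mathbb E[U\mathbf 1_G]+\mathbb E[U\log U]\big).\tag{3}$$

Let $\psi(u)=u\ln u-u+1$. Then $\psi\ge0$, and $u+\psi(u)=u\ln u+1\ge1-1/e$. Also $\mathbb E[U\log U]\ge\mathbb E[U\ln U]=\mathbb E\psi(U)$. Hence
$$\mathbb E[U\mathbf 1_G]+\mathbb E[U\log U]\ \ge\ \mathbb E\big[(U+\psi(U))\mathbf 1_G\big]\ \ge\ \frac{1-1/e}{4}\ >\ 0.15.$$
With $\beta=70$, the right side of (3) is less than $-1$, as required. ∎

### 4.5 Putting it together

*Proof of Lemma 4.1.* By (1), the threads created by rule 1 contribute at most $RJ^*$ to $\mathbb E\sum_\theta v_\theta$.

A replacement caused by a gap $a$ of group $g$ has $v_\theta\le R\omega_g\le Rw_a$. The benchmark drops $a$, and $a$ causes at most one replacement. So replacements also contribute at most $RJ^*$, and
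$$\mathbb E\sum_\theta v_\theta\le2RJ^*.$$

Since $H\ge\max\{1,\log R\}$, Claim 4.4 gives $\mathbb E\sum_\theta\Lambda_\theta=O(H)\,RJ^*$. Claim 4.3 and Lemma 3.4 then give $\mathbb EC=O(H)\,J^*$. Claim 4.2 completes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 4.1 with $\ell=1$, $\omega_1=1$ and $R=Z$, so that $H=O(\log 2Z)$. Round with Lemma 3.3, where $q=O(\log 2Z)$, and apply Lemma 3.2. This proves the first statement. For a large enough $c_0$, it also proves the second statement when $k/s\ge Z$.

If $k/s<Z$, use Lemma 3.5 instead, with extra capacity $\lfloor s/2\rfloor$ and $H=\lceil\log(2+k/s)\rceil$. Its cost is $O(H)\,J^*$, and again $q=O(\log 2Z)$. The cache size needed is $k+\lfloor s/2\rfloor+q+Z-1$, which is at most $k+s$ for a large enough $c_0$. ∎

*Proof of Corollary 4.* Up to the additive constant, we may start with an empty cache and charge for evictions. For each request to a page, create a gap that is live from the following timestep until just before the page's next request, if this interval is nonempty. Give it the page's weight.

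A paging policy with $k$ slots holds the requested page, so it yields a dropping policy with capacity $k-1$ and no greater cost. Apply Lemma 4.1 with capacity $k-1$, one group per weight, and $R=1$. Hold the requested page entirely, and a fraction $1-x_j$ of the page of each live gap $j$. This is an online fractional paging algorithm with the same cost.

By [BBN12], any online fractional algorithm for weighted paging can be simulated online by a randomized one with the same cache size, losing a constant factor and an additive constant. ∎

## 5 Lower bound on the ratio

We now prove Theorem 2. Let $d=\lfloor\log\min\{Z,k/(2s)\}\rfloor$. A single request for an uncached item shows that the ratio is at least 1. It therefore suffices to prove a lower bound of $d/24$ when $d\ge1$. Put $m=2^d$ and $n=k+2s$.

**Sweeps.** A *sweep* consists of $n$ consecutive windows of $2Z$ timesteps, one for each item in order. In its window, an item receives no request, a single request, or a burst of at most $Z$ consecutive requests. Requests start at the beginning of the window, so every fetch returns within it. This is the isolation device of [MW20].

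**Constructing the workloads.** Choose $m$ disjoint *bundles* of $2s$ items from $[k]$, indexed by $\{0,1\}^d$. We define one workload for each $b\in\{0,1\}^d$, with the filtration generated by the requests.

The workload draws a uniform string $u\in\{0,1\}^d$. Let $L_r$ be the union of the bundles whose indices agree with $u$ in the first $r$ bits. The requests are as follows.

- Round 0 is one sweep with a single request to every item.
- Round $r$, for $1\le r\le d$, consists of $m$ sweeps. Each has a single request to every item outside $L_r$, with one exception: bundle $b$ is requested only in the first sweep of the round in which it leaves $L_r$, and never again.
- A final sweep has a burst of $m$ requests to every item of $L_d$.

**Upper bounding $\mathsf{OPT}$.** In round 0, replace bundle $b$ with the $2s$ items outside $[k]$, and never change the cache again. Round 0 costs $2sZ$. The later single requests to bundle $b$ cost at most $2sZ$. With probability $1/m$ we have $u=b$, and the bursts then cost at most $2smZ$. Thus $\mathsf{OPT}\le6sZ$ for every $b$.

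**What the algorithm sees.** Fix the algorithm's coins and choose $b$ uniformly. Let $E_r$ be the event that $b$ and $u$ agree in their first $r$ bits. It has probability $2^{-r}$ and is independent of $u$.

We claim that, on $E_r$, all requests and forecasts through round $r$ are determined by $u_1,\dots,u_r$. This is immediate for the requests.

For the forecasts, note that at any time in these rounds the requests have revealed exactly a prefix $u_1,\dots,u_{r'}$ with $r'\le r$. The remaining bits are uniform. For an item in $L_{r'}$, the time and aggregate delay of its next request are functions of $u$ that do not depend on $b$. An item outside $L_{r'}$ is not in bundle $b$, so it receives a single request in every remaining sweep before the final one. This proves the claim.

**Counting absent items.** Let $N_r$ be the number of items of $L_r$ absent from the cache at the end of round $r$. Items of $L_r$ are not requested in rounds $1,\dots,r$, so they cannot enter the cache during those rounds. Let $D_r$ count the items of $L_r$ evicted in round $r$, and set $D_0=N_0$. Write
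$$\bar N_r=\mathbb E[N_r\mid E_r],\qquad\bar D_r=\mathbb E[D_r\mid E_r].$$

By the claim, on $E_{r-1}$ the cache after round $r-1$ is a function of $u_1,\dots,u_{r-1}$. Conditioned on $E_r$, the string $u$ is still uniform. So each absent item of $L_{r-1}$ lies in $L_r$ with probability $1/2$, and
$$\bar N_r=\bar D_r+\tfrac12\bar N_{r-1}.$$
Summing over $r$ gives
$$\sum_{r=0}^d\bar D_r\ge\frac12\sum_{r=0}^d\bar N_r.\tag{4}$$

**The cost of single requests.** At least $n-(k+s)=s$ items are absent at any time. At the start of each sweep of round $r$, at most $N_r$ of them are in $L_r$. On $E_r$, all the others are requested in that sweep and miss. The expected latency of round $r$ is therefore at least
$$2^{-r}mZ\,(s-\bar N_r)^+\ge Z(s-\bar N_r)^+.$$

**The cost of bursts.** The run through round $r$ is independent of $u_{r+1},\dots,u_d$. So an item counted by $D_r$ belongs to $L_d$ with probability $2^{r-d}$. By (4),
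$$\mathbb EN_d=\sum_{r=0}^d2^{r-d}\,\mathbb ED_r\ge\frac1m\sum_{r=0}^d\bar D_r\ge\frac1{2m}\sum_{r=0}^d\bar N_r.$$
A missed burst costs $\sum_{j=0}^{m-1}(Z-j)\ge mZ/2$. Hence the final sweep has expected latency at least $\frac Z4\sum_r\bar N_r$.

**Putting it together.** The total expected latency is at least
$$Z\sum_{r=1}^d\Big((s-\bar N_r)^++\tfrac14\bar N_r\Big)\ge\frac{dsZ}{4}.$$
This holds for every setting of the coins, and hence on average over them. So for some fixed $b$ the algorithm has expected latency at least $dsZ/4$, while $\mathsf{OPT}\le6sZ$. The ratio is at least $d/24$, which proves Theorem 2. ∎

## 6 Using only one forecast

We finish with the proof of Theorem 3.

**Delay forecasts only.** Take $H=1$ in Lemma 3.5. This gives a deterministic, integral algorithm with capacity $k+s$ and expected cost $O(1+k/(s+1))\,J^*$. Lemma 3.2 gives part (a).

**Request times only.** Take $4k$ items outside $[2k]$, and a subset $P$ of $k$ of them. The workload for $P$ is a fixed sequence of two sweeps. The first has a single request to each of the $4k$ items. The second has a burst of $Z$ requests to each item of $P$, and a single request to each of the other $3k$. Caching $P$ in the first sweep shows that $\mathsf{OPT}\le7kZ$.

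Now choose $P$ uniformly. Until the second sweep starts, neither the requests nor the next-request times depend on $P$. At that point at most $2k$ of the items are cached, so in expectation at least $k/2$ items of $P$ are absent. Each costs $Z(Z+1)/2$. For some $P$, the ratio is therefore at least $(Z+1)/28$. This proves part (b). ∎

This example also explains why the benchmark is an online policy. If $P$ is drawn as part of the workload, then even a policy that knows the distribution and has $2k$ slots loses a factor $\Omega(Z)$ against the offline optimum with $k$ slots.
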